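# The Limits of Boosting Differentially Private Histograms Through Non-Negativity

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to answer range queries privately is to add Laplace noise to a set of counting queries and then infer a histogram. We determine how accurate this approach can be when inference may use the fact that counts are non-negative. For $N$ records in a domain of size $n$, with $\epsilon\le1$ and $\epsilon N$ above a polylogarithmic threshold, the least expected maximum error over all linear queries and all inference rules is

$$\Theta\Big(\epsilon^{-1}\log^{3/2}n\,\sqrt{\log\min(\epsilon N,n)}\Big).$$

The bound is attained in linear time by the hierarchical query of Hay, Rastogi, Miklau and Suciu, followed by both of their inference procedures in turn. Two more obvious rules fail. Adding non-negativity to least squares raises the worst-case squared error of a range from $\Theta(\log^3n/\epsilon^2)$ to $\Theta(\log^6n/\epsilon^2)$. The most likely database contains about $\sqrt n$ records when the true database is empty.

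## 1. Introduction

Hay et al. [10] showed that noisy answers become more accurate when they are made to satisfy constraints known to hold for the true answers. To support range queries, they add Laplace noise to a tree of interval counts and compute the closest tree in which each parent equals the sum of its children. The result, $\overline{\mathbf H}$, is the best linear unbiased estimate from those answers. It may contain negative counts. They treat these heuristically and leave inference under non-negativity for future work.

Consider an empty database over four addresses. Suppose the noisy total is $0$, the two halves report $6$ and $-6$, and the addresses report $6,0,-6,0$. These answers add up correctly, and the total is exactly right, but no database has these counts. The closest non-negative database in $L_2$ distance has four records. The database most likely to have produced the answers has six. Enforcing a true constraint has damaged the total.

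On the other hand, non-negativity carries a great deal of information about sparse data, since a small count for an interval bounds the count of every subinterval. This leads to our question. *If the analyst may choose any counting queries and any inference rule, how much accuracy can non-negativity supply, and does the closest or most likely database obtain it?*

**Overview of Approach.** Hay et al. give a second inference procedure, isotonic regression, for the separate task of unattributed histograms. A histogram is non-negative exactly when its prefix sums are ordered, so this procedure can be applied to the prefix sums of $\overline{\mathbf H}$. We call the result $\mathbf H^*$. We bound its error and then prove that no other linear query or inference rule improves on the bound by more than a constant factor.

**Contributions.** Let $\ell=\log_2n+1$ and $D=\min(\epsilon N,n)$, and suppose $\epsilon N\ge\ell^6$. The table gives errors in units of $1/\epsilon$.

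| Strategy | Root mean squared error, worst range and database | Expected maximum error, at most $N$ records |
|---|---|---|
| $\overline{\mathbf H}$, which ignores non-negativity | $\Theta(\ell^{3/2})$ | $\Theta(\ell^2)$ |
| Most likely database (Theorem 1) | $\Omega(\sqrt n/\ell)$ | $\Omega(\sqrt n/\ell)$ |
| Non-negative least squares (Theorem 2) | $\Theta(\ell^3)$ | $\Omega(\ell^2)$ |
| $\mathbf H^*$ (Theorem 3) | $O(\ell^{3/2})$ | $O(\ell^{3/2}\sqrt{\log D})$ |
| Any linear query, any inference (Theorem 4) | $\Omega(\ell^{3/2})$ | $\Omega(\ell^{3/2}\sqrt{\log D})$ |

The last row is the main technical result. It allows randomly chosen queries with real coefficients, and inference that is nonlinear and biased. It applies even to databases with polylogarithmically many records.

## 2. Background

A database is a vector $x$ of non-negative integer counts over the bins $1,\dots,n$, where $n=2^{\ell-1}$. Neighboring databases differ by adding or removing one record. We identify a range $q$ with its indicator vector, so its true answer is $\langle q,x\rangle$. Throughout, $0<\epsilon\le1$, implied constants are absolute, and $o(1)$ refers to $n\to\infty$.

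### 2.1 Linear Strategies

The sensitivity $\Delta_A$ of a real matrix $A$ is the largest $L_1$ norm of a column.

**Definition 2.1 (Linear strategy).** A linear strategy chooses a matrix $A$ with $n$ columns, possibly at random but independently of the data. It obtains $Ax$ plus independent $\mathrm{Lap}(\Delta_A/\epsilon)$ noise in each coordinate. It then answers all ranges by an arbitrary randomized function of $A$ and the noisy vector.

Every linear strategy is $\epsilon$-differentially private [7]. Only the query is required to be linear.

**Definition 2.2 (Error).** If a strategy $E$ answers range $q$ by $E_q$, then on database $x$,

$$\mathit{error}(E_q)=\mathbb E\,(E_q-\langle q,x\rangle)^2,\qquad \mathit{maxerror}(E)=\mathbb E\max_q|E_q-\langle q,x\rangle|.$$

### 2.2 Constrained Inference

The hierarchical query $\mathbf H$ has one row for each node $v$ of the complete binary tree over the bins, and that row counts the records below $v$. As in [10], heights count nodes, so the tree has height $\ell$ and $\mathbf H$ has sensitivity $\ell$. The analyst receives

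$$\tilde h=\mathbf Hx+Z,\qquad Z_v\sim\mathrm{Lap}(\sigma),\qquad\sigma=\ell/\epsilon .$$

The estimator $\overline{\mathbf H}$ answers ranges from the least squares histogram $\bar x=(\mathbf H^T\mathbf H)^{-1}\mathbf H^T\tilde h$. It has $\mathit{error}(\overline{\mathbf H}_q)=O(\ell^3/\epsilon^2)$ for every range [10]. The distribution of $\bar x-x$ does not depend on $x$, so $\overline{\mathbf H}$ gains nothing from sparsity.

All proofs appear in Appendix B.

## 3. Closest Non-Negative Histograms

### 3.1 Constrained Inference: Defining $\mathbf H^{(1)}$ and $\mathbf H^{(2)}$

For $p\in\{1,2\}$, let $\mathbf H^{(p)}$ answer ranges from a real vector $\hat x\ge0$ that minimizes $\|\mathbf H\hat x-\tilde h\|_p$. Thus $\mathbf H^{(2)}$ is the minimum $L_2$ solution of [10] with non-negativity added to the constraints. Because the noise is Laplace, $\mathbf H^{(1)}$ is the maximum likelihood estimate.

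**Example 1.** In breadth-first order, the answers from the introduction are $\tilde h=\langle0,6,-6,6,0,-6,0\rangle$. Then $\bar x=\langle6,0,-6,0\rangle$, while $\mathbf H^{(1)}$ infers $\langle6,0,0,0\rangle$ and $\mathbf H^{(2)}$ infers $\langle4,0,0,0\rangle$.

### 3.2 Utility Analysis: the Accuracy of $\mathbf H^{(1)}$ and $\mathbf H^{(2)}$

Adding a record increases the likelihood whenever most of the noisy answers on its path exceed the fitted counts by at least one. A large tree has many such paths by chance.

**Theorem 1.** *On the empty database, with probability $1-o(1)$, every maximum likelihood histogram has total count $\Omega(\sqrt n/(\ell\epsilon))$. The expected total count is $O(\ell\sqrt n/\epsilon)$. Both statements also hold if $\hat x$ is required to be integral.*

Summing $n$ independently perturbed bins estimates the total with error $\Theta(\sqrt n/\epsilon)$. Up to logarithmic factors, maximum likelihood therefore loses the whole benefit of the hierarchy.

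Least squares does better, but it is still worse than ignoring the constraint. Define

$$c_*=\inf_{0<\theta<1}\frac1\theta\ln\frac2{1-\theta^2}\approx1.90 .$$

**Theorem 2.** *(i) On the empty database, the total count inferred by $\mathbf H^{(2)}$, divided by $\ell^2/\epsilon$, converges in probability to $c_*/2$. (ii) There are a database and a range containing no records to which $\mathbf H^{(2)}$ assigns a count of $\Omega(\ell^3/\epsilon)$ with probability $1-o(1)$. (iii) For every database and range, $\mathit{error}(\mathbf H^{(2)}_q)=O(\ell^6/\epsilon^2)$.*

Projection onto a convex set containing the truth cannot increase the total squared error of the tree's nodes. Theorem 2 is compatible with this because the errors of the empty subtrees that make up a range all have the same sign, so none of them cancel.

## 4. Ordered Prefix Sums

### 4.1 Constrained Inference: Computing $\mathbf H^*$

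Let $\bar F_t=\sum_{i\le t}\bar x_i$ for $t=0,\dots,n$. Let $F^*$ be the non-decreasing sequence closest to $\bar F$ in $L_2$ distance. We do not require $F^*_0=0$. The estimator $\mathbf H^*$ answers ranges from the non-negative histogram $x^*_i=F^*_i-F^*_{i-1}$.

Both steps take linear time [10], and neither uses $N$. Rounding $F^*$ makes the histogram integral and changes each range answer by at most one.

**Example 2.** In Example 1, $\bar F=\langle0,6,6,0,0\rangle$. Hence $F^*=\langle0,3,3,3,3\rangle$ and $x^*=\langle3,0,0,0\rangle$.

### 4.2 Utility Analysis: the Accuracy of $\mathbf H^*$

**Theorem 3.** *(i) For every outcome of the noise, neither the maximum absolute error nor the total squared error over all ranges is larger for $\mathbf H^*$ than for $\overline{\mathbf H}$. (ii) For every database and range, $\mathit{error}(\mathbf H^*_q)=O(\ell^3/\epsilon^2)$. (iii) On a database with $N$ records in $d$ occupied bins,*

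$$\mathit{maxerror}(\mathbf H^*)=O\Big(\epsilon^{-1}\ell^{3/2}\sqrt{\log\big(2+\min(\epsilon N,d)\big)}\Big).$$

The improvement in (iii) has a simple source. On a stretch where the true prefix sums are nearly constant, an ordered estimate is accurate everywhere once it is accurate at the two ends. A sparse database splits into few such stretches.

The theorem does not say that each individual range improves. For a short range, the bound in (ii) exceeds the error of $\overline{\mathbf H}$.

## 5. Arbitrary Linear Strategies

One might hope to do better with a query designed for sparse data, such as a reweighted tree, a wavelet or a random sketch. The next theorem rules this out.

**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $N\ge\ell^6/\epsilon$, every linear strategy $E$ satisfies the following.*

*(i) For some database with at most $N$ records and some range $q$, $\mathit{error}(E_q)\ge c\,\ell^3/\epsilon^2$.*

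*(ii) For some database with at most $N$ records,*

$$\mathit{maxerror}(E)\ge c\,\epsilon^{-1}\ell^{3/2}\sqrt{\log\min(\epsilon N,n)} .$$

Thus $\mathbf H^*$ is optimal under both measures, simultaneously for all such $N$, even against strategies that know $N$. Since the errors of $\overline{\mathbf H}$ do not depend on the data, taking $N$ large also shows that its maximum error is $\Omega(\ell^2/\epsilon)$ on every database.

The restriction to linear queries matters. Dwork et al. [9] use a data-dependent partition of the domain to obtain maximum error $O((\log n+\log^2N)/\epsilon)$ with high constant probability. For $\epsilon=1$ and $N=\ell^6$ this is $O(\ell)$, whereas the optimum for linear strategies is $\Theta(\ell^{3/2}\sqrt{\log\ell})$.

The proof has three steps.

1. We express how well the noisy answers distinguish two random sets of records through vectors of small $L_1$ norm. This step handles the fact that records are indivisible.
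2. Few coordinates of these vectors are ever large along a typical path through the domain. We cancel those coordinates by moving records in nearby intervals, which keeps the database small.
3. The remaining coordinates are too weak to reveal the moves. We accumulate the resulting errors along a random tree of query points.

## 6. Related Work

Hierarchical queries were developed in [10] and, for streams, in [6, 8]. Li et al. [12] study general linear queries as the matrix mechanism.

Lee, Wang and Kifer [11] propose maximum likelihood post-processing under constraints. Theorem 1 identifies a failure of that principle on large sparse domains. It is known that enforcing non-negativity introduces bias. In particular, Abowd et al. [1] prove that non-negative outputs force a logarithmic loss on either individual counts or their sum. Theorem 2 gives the exact order of the loss for least squares on a hierarchy.

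We do not claim the estimator $\mathbf H^*$ as new. It is the projection of $\bar x$ in the metric of the range workload, and projections of this kind appear in [12] and in Nikolov, Talwar and Zhang [13]. The guarantees of [13] for small databases concern total squared error and are optimal up to polylogarithmic factors. For range queries the entire error is polylogarithmic, and Theorems 3 and 4 determine it up to a constant.

The closest lower bounds come from continual counting. Bhowmik and Hasan [3] obtain order $\log^{3/2}n$ for arbitrary real matrix factorizations with Laplace noise. There, reconstruction is linear and unbiased, so it cannot exploit sparsity. Theorem 4(i) shows that the same order holds for all inference rules on very small databases.

Bairaktari and Larsen [2] prove lower bounds on maximum error for general private mechanisms, with no limit on the number of records. We take from that work the idea of accumulating differences between the midpoints of errors in two subtrees. We claim no novelty for the order $\log^2n$ on dense data. By [9], the sparse case of Theorem 4 cannot follow from privacy alone. The stopping argument in Lemma 5 is the classical Calderón–Zygmund decomposition.

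## 7. Conclusions

Within the framework of linear queries, Laplace noise and inference, non-negativity does not improve the order of the worst single-range error. It improves the maximum error by a factor of order $\sqrt{\log n/\log\min(\epsilon N,n)}$. The binary hierarchy suffices to obtain this gain, provided that closeness is measured on the ranges rather than on the noisy tree.

Our results are asymptotic, and the constants in Theorem 4 are far from practical. We have not determined the optimum for $\epsilon N<\ell^6$ or for multi-dimensional ranges.

## References

[1] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. In *NeurIPS*, 2021.

[2] K. Bairaktari and K. G. Larsen. The binary tree mechanism is optimal for approximate differentially private continual counting. Preprint, 2026.

[3] A. Bhowmik and M. Hasan. Costs of arbitrary real matrix factorizations for pure-DP continual counting. Preprint, 2026.

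[4] J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 8, 1976.

[5] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107, 1997.

[6] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. In *ICALP*, 2010.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[8] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[9] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. In *ASIACRYPT*, 2015.

[10] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 3, 2010. arXiv:0904.0942.

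[11] J. Lee, Y. Wang, and D. Kifer. Maximum likelihood postprocessing for differential privacy under consistency constraints. In *KDD*, 2015.

[12] C. Li, G. Miklau, M. Hay, A. McGregor, and V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB Journal*, 24, 2015.

[13] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.

## Appendix A. Cited Results

Besides textbook inequalities, the proofs use three facts.

**Fact 1 (Isotonic regression; Theorem 1 of [10]).** Let $\bar F[a,b]$ be the mean of $\bar F_a,\dots,\bar F_b$. Then

$$F^*_t=\min_{b\ge t}\max_{a\le b}\bar F[a,b]=\max_{a\le t}\min_{b\ge a}\bar F[a,b].$$

**Fact 2 (Hammersley–Kingman–Biggins theorem [4]).** Put independent $\mathrm{Lap}(1)$ variables on the nodes of a complete binary tree of height $m$. The largest root-to-leaf sum, divided by $m$, converges in probability to $c_*$.

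**Fact 3 (Concentration [5]).** Let $\Phi$ be a Lipschitz function of independent $\mathrm{Lap}(1)$ variables, with $\|\nabla\Phi\|_2\le a$ and $\|\nabla\Phi\|_\infty\le b$ almost everywhere. For an absolute constant $c>0$ and all $u\ge0$,

$$\Pr[\Phi\ge\mathbb E\Phi+u]\le\exp\big(-c\min(u^2/a^2,\,u/b)\big).$$

## Appendix B. Proofs

We begin with a lemma on least squares. For $f\in\mathbb R^n$, let $w(f)=\mathbf H(\mathbf H^T\mathbf H)^{-1}f$. Then $\langle f,\bar x-x\rangle=\langle w(f),Z\rangle$.

**Lemma 1.** *(i) $w(f)$ has the least $L_2$ norm among the vectors $\gamma$ with $\mathbf H^T\gamma=f$. (ii) If $0\le f\le1$, then $\|w(f)\|_\infty\le1$, and $w(f)_i\ge0$ at every leaf with $f_i=1$.*

*Proof.* Part (i) holds because $w=w(f)$ solves the equation and lies in the range of $\mathbf H$.

For (ii), let $\pi_v$ be the sum of $w$ over $v$ and its ancestors. Attach an extra vertex above the root, with $\pi=0$. At the leaves, $\pi=f$. At an internal node, $w_v$ is the sum of $w$ over the two children, which says that $\pi_v$ is the average of $\pi$ over its three neighbors. The maximum principle gives $0\le\pi\le1$. Both claims follow from $w_v=\pi_v-\pi_{\mathrm{parent}(v)}$. ∎

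A prefix is a disjoint union of at most $\ell$ nodes. So $\|w(f)\|_2\le\sqrt\ell$ whenever $f$ is a prefix or an average of prefixes.

### B.1 Proof of Theorem 1

Let $m=\lfloor\ell/2\rfloor+1$. The bottom $m$ levels form $2^{\ell-m}=\Theta(\sqrt n)$ disjoint subtrees. Call a root-to-leaf path of such a subtree *open* if $Z_v\ge2/\epsilon$ at all $m$ of its nodes. Each node meets this condition with probability $p=\frac12e^{-2/\ell}$.

Let $Y$ count the open paths in one subtree. Then $\mathbb EY=2^{m-1}p^m\ge\frac12e^{-2}$. Given that a particular path is open, the expectation of $Y$ is

$$1+\sum_{j=1}^{m-1}2^{j-1}p^j\le m .$$

Hence $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(1/\ell)$. The subtrees are independent, so with probability $1-o(1)$ there are $\Omega(\sqrt n/\ell)$ subtrees with an open path.

Suppose a minimizer puts a count of at most $1/\epsilon$ in one of these subtrees. Add one record at the end of its open path. Since $1/\epsilon+1\le2/\epsilon$, each of the $m$ absolute residuals on that path falls by one. The other $\ell-m<m$ affected residuals each rise by at most one. This contradicts minimality and proves the lower bound.

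For the upper bound, let $\hat h=\mathbf H\hat x$ and let $M$ be the total count. On any one level, $\sum_v(|\hat h_v-Z_v|-|Z_v|)$ is at least $M-2\sum_v|Z_v|$, and it is also at least $-M$. Use the first bound on the top $m$ levels and the second on the rest. The sum over all levels is at most zero, because the zero histogram is feasible. Therefore

$$M\le(2m-\ell)M\le2\sum_{v\text{ in the top }m\text{ levels}}|Z_v| .$$

The right side has expectation $O(\sqrt n\,\sigma)$. Both arguments apply equally to integral minimizers. ∎

### B.2 Proof of Theorem 2

We first show that paths with large noise occur in every part of a tall subtree.

**Lemma 2.** *Fix $\beta>0$ and let $r=\lceil2\log_2\ell\rceil$. Let $S$ be a node of height $m\ge\ell/2$. With probability $1-o(1/\ell)$, every node $r$ levels below $S$ lies on a path from $S$ to a leaf whose noise sums to at least $(c_*-\beta)m\sigma$.*

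*Proof.* Let $r'=r+\lceil\ell^{1/3}\rceil$. Except with probability $2^{r'}e^{-2r'}$, all noise values in the top $r'$ levels of the subtree have magnitude at most $2r'\sigma$. These levels then change any path sum by $O(\ell^{2/3}\sigma)$.

Each node $r$ levels below $S$ has $2^{r'-r}$ descendants $r'$ levels below $S$, and their subtrees are independent. By Fact 2, for large $\ell$ each of these subtrees has a path with sum at least $(c_*-\beta/2)m\sigma$ with probability at least $1/2$. So the probability that one of the $2^r$ nodes has no such descendant is at most $2^r2^{-2^{r'-r}}$. ∎

Let $\delta=\mathbf H(\hat x-x)$ be the vector of node errors. For a leaf $i$, let

$$g_i=\sum_{v\ni i}(\delta_v-Z_v).$$

The optimality conditions for $\hat x$ are that $g_i\ge0$, with equality when $\hat x_i>0$. In particular, $\delta_ig_i\le0$ at every leaf. Also,

$$\hat x-\bar x=(\mathbf H^T\mathbf H)^{-1}g.\tag{1}$$

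*Part (iii).* Let $K$ be the largest sum of $|Z_v|$ along a root-to-leaf path. Since $\mathbb Ee^{|Z_v|/(2\sigma)}=2$, a union bound gives $\Pr[K\ge(4\ell+t)\sigma]\le e^{-t/2}$. We claim that

$$|\delta_v|\le2K\quad\text{for every node }v.\tag{2}$$

Suppose $\delta_v$ has sign $s\ne0$. Descend from $v$ through children whose errors have sign $s$, reaching a leaf $i$. Then $sg_i\le0$. If the errors of all ancestors of $v$ also have sign $s$, this inequality gives $|\delta_v|\le K$.

Otherwise, take the lowest ancestor of $v$ whose error does not have sign $s$. The error of its other child has sign $-s$. Descend from that child through errors of sign $-s$ to a leaf $i'$. Then $s(g_i-g_{i'})\le0$. The common ancestors cancel in this difference, and each remaining node $u$ contributes $|\delta_u|\pm Z_u$. This proves (2).

A range is a disjoint union of at most $2\ell$ nodes. Its squared error therefore has expectation $O(\ell^2\,\mathbb EK^2)=O(\ell^6/\epsilon^2)$.

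*Empty subtrees.* Let $S$ be a node of height $m\ge\ell/2$ containing no records, so that $\delta\ge0$ on its subtree. Let $P_S$ be the sum of $\delta_v-Z_v$ over the proper ancestors of $S$.

Starting at $S$, move $r$ times to the child with the smaller error. On any path from $S$ to a leaf through the node reached, the errors sum to at most $(2+\ell2^{-r})\delta_S$. On the event of Lemma 2, applying $g_i\ge0$ to the path it supplies gives

$$P_S+(2+1/\ell)\,\delta_S\ge(c_*-\beta)m\sigma.\tag{3}$$

*Part (i).* Take $S$ to be the root, so that $P_S=0$ and $\delta_S$ is the total count $M$. As $\beta$ is arbitrary, (3) gives the lower bound.

For the upper bound, $\langle\hat x,g\rangle=0$ gives

$$\sum_v\delta_v^2=\sum_i\hat x_i\sum_{v\ni i}Z_v .$$

By Cauchy–Schwarz on each level, the left side is at least $(2-o(1))M^2$. By Fact 2, with probability $1-o(1)$ the right side is at most $M(c_*+\beta)\ell\sigma$.

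*Part (ii).* Let $J=\lfloor\ell/4\rfloor$. From the root $v_0$, step alternately right and left to obtain $v_1,\dots,v_{2J}$. Let $q$ consist of all bins to the left of $v_{2J}$. It is the disjoint union of $S_1,\dots,S_J$, where $S_j$ is the left sibling of $v_{2j-1}$. Each $S_j$ has height at least $\ell/2$. The right sibling $S'_j$ of $v_{2j}$ lies outside $q$.

Let $w=w(q)$. Its root-to-leaf sums are $1$ inside $q$ and $0$ outside. Average these sums over the leaves of $S_j$, do the same for $S'_j$, and subtract. This gives

$$1=a\,w_{S_j}-w_{v_{2j-1}}-a'\,w_{S'_j}\qquad\text{for some }a,a'\in[1,2].$$

By Cauchy–Schwarz, the squares of these three entries of $w$ sum to at least $1/9$. The triples are disjoint for different $j$. Hence

$$\sum_jw_{S_j}=q^T(\mathbf H^T\mathbf H)^{-1}q=\|w\|_2^2\ge J/9 .$$

By Lemma 1, $0\le w_{S_j}\le1$.

Let the database be empty inside $q$ and hold $\lceil\ell^2\sigma\rceil$ records in every other bin. By (2), with probability $1-o(1)$ we have $\hat x_i>0$, and hence $g_i=0$, outside $q$. By symmetry, $w$ is constant on the leaves of each $S_j$. So (1) gives

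$$\langle q,\hat x\rangle=\langle w,Z\rangle+\sum_jw_{S_j}\,\bar g_j,$$

where $\bar g_j$ is the mean of $g$ over the leaves of $S_j$.

Let $\zeta_j$ be the mean noise sum over the paths from $S_j$ to its leaves. It has mean zero and variance at most $4\sigma^2$. By (3), with probability $1-o(1)$, for all $j$,

$$\bar g_j\ge P_{S_j}-\zeta_j\ge\ell\sigma/2-3\delta_{S_j}-\zeta_j .$$

The errors $\delta_{S_j}$ are non-negative and sum to $\langle q,\hat x\rangle$. Therefore

$$4\langle q,\hat x\rangle\ge\frac{\ell\sigma J}{18}-|\langle w,Z\rangle|-\sum_j|\zeta_j| .$$

The last two terms have expectation $O(\ell\sigma)$. By Markov's inequality, $\langle q,\hat x\rangle=\Omega(\ell^2\sigma)$ with probability $1-o(1)$. ∎

### B.3 Proof of Theorem 3

Let $F$ be the sequence of true prefix sums, and let $e=\bar F-F$.

*Part (i).* The maximum range error of $\overline{\mathbf H}$ is $\max e-\min e$. By Fact 1, isotonic regression preserves pointwise inequalities, and it fixes $F+c$ for every constant $c$. So $F^*-F$ lies between $\min e$ and $\max e$.

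The total squared error of $\overline{\mathbf H}$ is

$$\sum_{s<t}(e_t-e_s)^2=(n+1)\min_c\|\bar F-(F+c)\|_2^2 .$$

The same formula holds for $\mathbf H^*$ with $F^*$ in place of $\bar F$. Projection onto the ordered sequences does not increase the distance to any $F+c$. This proves (i).

For the other parts, let $M_t$ be the largest absolute mean of $e$ over an interval having $t$ as an endpoint. Take $b=t$ in the first formula of Fact 1 and $a=t$ in the second. Since $F$ is ordered, we obtain

$$|F^*_t-F_t|\le M_t.\tag{4}$$

**Lemma 3.** *There are absolute constants $C,c>0$ such that for all $t$ and all $u\ge0$,*

$$\Pr\big[M_t\ge\sigma(C\sqrt\ell+u)\big]\le\exp\big(-c\min(u^2/\ell,\,u)\big).$$

*Proof.* Each interval mean is $\langle w(f),Z\rangle$, where $f$ is an average of prefixes. Thus $\|w(f)\|_2\le\sqrt\ell$ and $\|w(f)\|_\infty\le1$. By Fact 3 it suffices to show that $\mathbb EM_t=O(\sigma\sqrt\ell)$. We treat intervals starting at $t$. Those ending at $t$ are handled in the same way.

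Let $Y_a$ be the mean of $e_t,\dots,e_{t+a-1}$. It corresponds to the vector $f_a$ that equals $1$ up to bin $t$ and $\max(0,1-(i-t)/a)$ at bins $i>t$. For $a<b$, put $f=f_b-f_a$ and $\rho=1-a/b$. The vector $f$ is unimodal with values in $[0,\rho]$. It is supported on at most $b$ bins, and adjacent entries differ by at most $1/a$.

Let $\gamma_v$ be the mean of $f$ on $v$ minus its mean on the parent of $v$. At the root, let it be the overall mean. Then $\mathbf H^T\gamma=f$. On a level below the root whose nodes have $2^j$ bins,

$$\max_v|\gamma_v|\le2\min(1,2^j/a),\qquad\sum_v|\gamma_v|\le4\rho\min(1,b/2^j).$$

The second bound uses that $f$ has total variation at most $2\rho$ and sum at most $\rho b$. Multiplying the two bounds and summing over levels gives

$$\|\gamma\|_2^2=O\big(\rho(1+\ln(b/a))\big)=O(\ln(b/a)).$$

By Lemma 1(i), $Y_b-Y_a$ has variance $O(\sigma^2\ln(b/a))$. As a linear combination of independent Laplace variables, it has fourth moment at most six times its squared variance.

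We finish by chaining. All values of $\ln a$ lie in $[0,\ell]$. For each $j\ge0$, divide this interval into $2^j$ equal cells and choose a representative $a$ in each occupied cell, taking $a=1$ when $j=0$. Link each representative to that of its parent cell. By the fourth moment bound, the largest change in $Y$ along a link at step $j$ has expectation $O(2^{j/4}\sigma\sqrt{\ell2^{-j}})$. These bounds sum to $O(\sigma\sqrt\ell)$, and $\mathbb E|Y_1|=O(\sigma\sqrt\ell)$. ∎

*Part (ii).* By (4), the error of the range $(s,t]$ is at most $M_s+M_t$. Lemma 3 gives $\mathbb EM_t^2=O(\sigma^2\ell)$.

*Part (iii).* Divide $\{0,\dots,n\}$ into maximal runs on which $\lfloor\epsilon F_t\rfloor$ is constant. The runs have at most $B=2(1+\min(\epsilon N,d))$ endpoints in all. Both $F$ and $F^*$ are ordered, so for $t$ in a run $[a,b]$, (4) gives

$$-M_a-1/\epsilon\le F^*_t-F_t\le M_b+1/\epsilon .$$

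By Lemma 3 and a union bound, the largest $M_t$ over the endpoints has expectation $O(\sigma\sqrt{\ell\ln B}+\sigma\ln B)$. Since $\ln B=O(\ell)$, the first term dominates. ∎

### B.4 Proof of Theorem 4

We construct a random database that does not depend on the strategy, and bound the expected error for each fixed $A$. This covers random choices of $A$ as well. Rescale $A$ so that the noise is $\mathrm{Lap}(1)$ and each column $a_y$ has $L_1$ norm at most $\epsilon$. In this section $Z$ denotes the rescaled noise.

For a vector $\mu\ge0$, let $\mathrm{Poi}(\mu)$ be the database with independent Poisson counts of means $\mu_y$. Write $p^+$ and $p^-$ for the positive and negative parts of a vector $p$.

#### Step 1: Distinguishing random sets of records

**Lemma 4.** *There are sequences $\phi(1),\dots,\phi(n)$, each of $L_1$ norm at most $\eta=150\epsilon$, with the following property. If the entries of $p\in\mathbb R^n$ sum to zero, then the total variation distance between $A\,\mathrm{Poi}(p^+)+Z$ and $A\,\mathrm{Poi}(p^-)+Z$ is at most $\frac12\|\sum_yp_y\phi(y)\|_2$.*

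*Proof.* The density of $a_y+Z$ relative to that of $Z$ is

$$\lambda_y(z)=\prod_i\rho_{a_y(i)}(z_i),\qquad\rho_a(t)=e^{|t|-|t-a|}.$$

The function $\rho_a$ is monotone, has mean one under the Laplace law, and has total variation $T=2\sinh|a|$.

Use the Laplace distribution function to regard $\rho_a$ as a function on $[0,1]$, and expand it in the orthonormal Haar basis. The coefficient of a dyadic interval of length $2^{-j}$ is at most $2^{-j/2}/2$ times the variation on that interval. So the non-constant coefficients have absolute sum at most $\frac T2\sum_{j\ge0}2^{-j/2}\le5|a|$, using $|a|\le1$.

Let $\phi(y)$ be the coefficient sequence of $\lambda_y-1$ in the product basis. Then

$$\|\phi(y)\|_1\le\prod_i(1+5|a_y(i)|)-1\le e^{5\epsilon}-1\le150\epsilon .$$

Let $\nu=\|p^+\|_1=\|p^-\|_1$, which we may assume is positive. A single record drawn from $p^+/\nu$ and one drawn from $p^-/\nu$ give noisy answers at total variation distance

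$$\frac1{2\nu}\,\mathbb E\Big|\sum_yp_y(\lambda_y(Z)-1)\Big|\le\frac1{2\nu}\Big\|\sum_yp_y\phi(y)\Big\|_2 .$$

Each of the two Poisson databases consists of a $\mathrm{Poisson}(\nu)$ number of independent records. Use the same number for both, and replace the records one at a time. By linearity, the other records contribute an independent additive term, which cannot increase total variation distance. The expected number of replacements is $\nu$. ∎

#### Step 2: Perturbations that are hard to detect

Let $k=1024$ and $L_0=\lfloor\log_kn\rfloor$. Fix an integer $m$ with

$$1\le m\le\min\big(L_0,\ \tfrac1{12}\log_2(\epsilon N)\big).$$

Put $b=\lfloor L_0/m\rfloor$ and $L=mb$. Then $L=\Theta(\ell)$.

We use only the first $k^L$ bins and arrange them in a $k$-ary tree of intervals, unrelated to $A$. An interval $v$ at depth $j$ has weight $|v|=k^{-j}$. Sums over $v$ range over depths $0,\dots,L-1$.

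For each such $v$, let $\chi_v$ be $+1$ on the left half of $v$, $-1$ on the right half, and $0$ elsewhere. These functions are orthogonal and have mean zero.

Let $\psi_v\in\mathbb R^n$ spread mass $+1$ uniformly over each of the first and last children of $v$, and mass $-1$ over each of its two middle children. Call these four children *special*. The prefix sums $\Psi_v(t)=\sum_{y\le t}\psi_v(y)$ equal $\chi_v(t)$ except on the special children, where the two differ by at most one.

Let $X$ be the matrix with columns $X_v=\sum_y\psi_v(y)\phi(y)$. By Lemma 4, the perturbation $\sum_vz_v\psi_v$ is hard to detect when $\|Xz\|_2$ is small.

Choose $r$ with $L\le k^r<kL$. Group the intervals of depth $j$ into *blocks* according to their ancestor at depth $\max(j-r,0)$. Each block has at most $kL$ intervals.

**Lemma 5.** *There is an orthogonal projection $\Pi$, acting separately on each block, such that for an absolute constant $C_1$,*

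$$\sum_v|v|\,(1-\Pi_{vv})\le\frac L{20},\qquad\sum_v|v|\,\|(X\Pi)_v\|_2^2\le\frac{C_1\epsilon^2}L .$$

*Proof.* Let $\tau=60\eta/L$. For a coordinate $\alpha$ of the sequences $\phi$, let $\omega_\alpha$ be the mean of $|\phi_\alpha|$ over the $k^L$ bins. Then $\sum_\alpha\omega_\alpha\le\eta$.

Call $\alpha$ *heavy at* $v$ if the mean of $|\phi_\alpha|$ exceeds $\tau$ on $v$ or on some ancestor of $v$. Let $G_v$ be $X_v$ with the coordinates heavy at $v$ set to zero. On each block, let $\Pi$ project onto the vectors $z$ satisfying $\sum_vz_v(X_v-G_v)=0$. Then $X\Pi=G\Pi$.

*First inequality.* On a block, the trace of $I-\Pi$ is at most the number of coordinates heavy somewhere in the block. For each $\alpha$, consider the maximal intervals $J$ on which the mean of $|\phi_\alpha|$ exceeds $\tau$. They are disjoint, so their weights sum to at most $\omega_\alpha/\tau$.

If $J$ has depth $i$, its subintervals at depth $j\ge i$ lie in at most $1+k^{j-i-r}$ blocks. So $J$ contributes at most

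$$\sum_{j=i}^{L-1}k^{-j}(1+k^{j-i-r})\le3|J|$$

to the weighted trace. The total is at most $3\eta/\tau=L/20$.

*Second inequality.* A projection does not increase the Frobenius norm, and weights are constant on each block. It therefore suffices to bound $\sum_v|v|\,\|G_v\|_2^2$.

Coordinates heavy at the root contribute nothing. For any other $\alpha$, follow a uniformly random path down the tree. The means of $\phi_\alpha$ on successive intervals form a martingale. Stop it when $\alpha$ first becomes heavy, or on reaching a bin. The stopped value has magnitude at most $k\tau$, because $\alpha$ was not heavy at the parent. Its expected magnitude is at most $\omega_\alpha$. Hence the expected sum of squared increments is at most $k\tau\omega_\alpha$.

The entry $X_v(\alpha)$ is a signed sum of four of the $k$ possible increments at $v$. Its square is therefore at most $4k$ times the conditional mean squared increment. Summing over $\alpha$,

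$$\sum_v|v|\,\|G_v\|_2^2\le4k^2\tau\eta=O(\epsilon^2/L).\qquad∎$$

#### Step 3: Accumulating the errors

*Query points.* We define an interval $U_u$ for each binary string $u$ of length at most $m$. For the empty string, take the root. If $u$ has length $i<m$, let $U_{u0}$ and $U_{u1}$ be independent uniformly random intervals of depth $(i+1)b$ inside $U_u$. Strings of length $m$ give $2^m$ single bins, the *query points*.

*The database.* Let $V$ be the union of all blocks in which some interval contains a query point. It has at most $2^mkL^2$ members. Put $R=L^3/\epsilon$. Draw independent $\theta_v$ uniformly from $[-R,R]$, and let

$$x\sim\mathrm{Poi}(\mu_\theta),\qquad\mu_\theta=\sum_{v\in V}\big(2R\,|\psi_v|+\theta_v\psi_v\big),$$

where $|\psi_v|$ is taken entrywise. This construction does not depend on $A$.

The expected number of records is at most $8k2^mL^5/\epsilon$. For large $n$ this is at most $N/2$, because $2^m\le(\epsilon N)^{1/12}$ and $L^5\le(\epsilon N)^{5/6}$.

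We may clip the strategy's answers to $[0,N]$, since this increases no error on a database with at most $N$ records. On a larger database, each error is then at most the number of records. By the Poisson tail bound, larger databases contribute only $O(1)$ to the expected maximum error. It is therefore enough to bound errors on the random database $x$.

*A recursion.* Let $e(t)$ be the signed error of the strategy on the prefix $[1,t]$. Among the query points descending from $u$, consider the largest and smallest values of $e$. Let $\mathrm{osc}_u$ be their difference and $\mathrm{mid}_u$ their average. Put $W_u=\mathrm{mid}_{u1}-\mathrm{mid}_{u0}$.

Compare the maximum in the child with the larger midpoint to the minimum in the other child. This gives

$$\mathrm{osc}_u\ge\tfrac12(\mathrm{osc}_{u0}+\mathrm{osc}_{u1})+|W_u| .$$

Consequently,

$$2\max_{t\text{ a query point}}|e(t)|\ \ge\ \sum_{i=0}^{m-1}2^{-i}\sum_{u\in\{0,1\}^i}|W_u|.\tag{5}$$

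*Good strings.* Fix $u$ of length $i<m$. Call the intervals of depths $ib,\dots,(i+1)b-1$ *stage $i$*. For $v$ in this stage, $\chi_v$ is constant on each of $U_{u0}$ and $U_{u1}$. Put

$$\xi_v=\chi_v(U_{u1})-\chi_v(U_{u0}),$$

and put $\xi_v=0$ outside the stage. Let $z=\Pi\xi$. It is supported on at most $2b$ blocks, all in stage $i$ and all contained in $V$.

The interval $U_u$ is uniform at its depth. By orthogonality of the $\chi_v$, the entries of $\xi$ are uncorrelated, with mean zero and $\mathbb E\xi_v^2=2|v|$ in stage $i$. Therefore

$$\mathbb E\|\xi-z\|_2^2=2\sum_{v\text{ in stage }i}|v|(1-\Pi_{vv}),\qquad\mathbb E\|Xz\|_2^2=2\sum_{v\text{ in stage }i}|v|\,\|(X\Pi)_v\|_2^2 .$$

By Lemma 5, the averages of these quantities over the $m$ stages are at most $b/10$ and $2C_1\epsilon^2b/L^2$.

Let $\kappa$ count the pairs $(v,j)$, with $v$ in stage $i$ and $j\in\{0,1\}$, such that $U_{uj}$ lies in a special child of $v$. Then $\mathbb E\kappa=8b/k$.

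Put $C_2=\sqrt{20C_1}$. Call $u$ *good* if $U_{u0}$ and $U_{u1}$ lie in different halves of $U_u$ and

$$\|\xi-z\|_2^2\le b,\qquad\|Xz\|_2\le C_2\epsilon\sqrt b/L,\qquad\kappa\le b/8 .$$

The condition on halves holds with probability $1/2$. Averaged over the stages, each of the other three fails with probability at most $1/10$, by Markov's inequality. So the probability that $u$ is good, averaged over the stages, is at least $1/5$.

*The perturbation at a good string.* Condition on all the intervals $U$, and let $u$ be good. Then $\|\xi\|_2^2=2b+2$, so $b\le\|z\|_2^2\le4b$.

For any $t_0\in U_{u0}$ and $t_1\in U_{u1}$, the vector with entries $\Psi_v(t_1)-\Psi_v(t_0)-\xi_v$, for $v$ in stage $i$, has squared norm at most $2\kappa\le b/4$. Since $\langle z,\xi\rangle=\|z\|_2^2$,

$$\sum_vz_v\big(\Psi_v(t_1)-\Psi_v(t_0)\big)\ge\|z\|_2^2-\tfrac12\sqrt b\,\|z\|_2\ge b/2 .$$

Define

$$s=\frac L{5C_2\epsilon\sqrt b},\qquad p=s\sum_vz_v\psi_v,\qquad\Gamma=\frac{sb}2=\frac{L\sqrt b}{10C_2\epsilon}.$$

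The prefix sum of $p$ at any point of $U_{u1}$ exceeds its prefix sum at any point of $U_{u0}$ by at least $\Gamma$. Moreover, $z$ has at most $2bkL$ nonzero entries, so $\|z\|_1\le b\sqrt{8kL}$. Thus

$$\|p\|_1\le4s\|z\|_1=O(\Gamma\sqrt L)=O(L^2/\epsilon).\tag{6}$$

*Two databases.* For large $n$, (6) gives $s\|z\|_\infty\le R$, and hence $\mu_\theta\ge p^+$. Draw $x^0\sim\mathrm{Poi}(\mu_\theta-p^+)$. Independently of $\theta$ and $x^0$, draw $x^\pm\sim\mathrm{Poi}(p^\pm)$.

The database $x^0+x^+$ has the same law as $x$. The database $x^0+x^-$ has the law obtained by replacing $\theta$ with $\theta-sz$. Its total variation distance from the law of $x$ is at most $s\|z\|_1/(2R)=o(1)$.

Since $\frac s2\|Xz\|_2\le1/10$, Lemma 4 lets us couple the two experiments, given $x^0$, so that the strategy returns identical answers with probability at least $9/10$.

Next apply Kolmogorov's maximal inequality to $x^+$ and to $x^-$ separately. All their prefix sums are within $\Gamma/8$ of their means, except with probability

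$$O(\|p\|_1/\Gamma^2)=O(\sqrt L/\Gamma)=o(1).$$

Suppose the answers are identical and these deviation bounds hold. Passing from $x^0+x^+$ to $x^0+x^-$ then adds to $e(t)$ the prefix sum of $x^+-x^-$ at $t$. This addition is larger by at least $\Gamma/2$ at every point of $U_{u1}$ than at every point of $U_{u0}$. So $W_u$ increases by at least $\Gamma/2$, and $|W_u|\ge\Gamma/4$ in at least one of the two experiments.

It follows that, on the random database $x$,

$$2\Pr\big[|W_u|\ge\Gamma/4\big]\ge9/10-o(1).$$

Hence, for large $n$, the conditional expectation of $|W_u|$ is at least $\Gamma/10$ whenever $u$ is good.

*Conclusion.* Taking expectations in (5),

$$2\,\mathbb E\max_{t\text{ a query point}}|e(t)|\ \ge\ \frac{m\Gamma}{50}\ =\ \Omega\big(\epsilon^{-1}L^{3/2}\sqrt m\big).$$

For part (ii), take the largest permitted $m$, which is $\Theta(\log\min(\epsilon N,n))$. Databases with more than $N$ records contribute only $O(1)$, so some fixed database with at most $N$ records has the claimed maximum error.

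For part (i), take $m=1$. There are then only two query points, and they and the database are chosen independently of the strategy. So some fixed database with at most $N$ records and some fixed prefix have expected absolute error $\Omega(\ell^{3/2}/\epsilon)$. Jensen's inequality gives the bound on squared error. ∎
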